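\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\econst}{\mathrm{e}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\om}{{\otimes m}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
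\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\phiG}{\phi_{\Gcal}}
\newcommand{\cone}{\mathcal{S}_{+}^{\ast,n,m}}
\newcommand{\sgmm}{\sigma_2^{n,m}}
\newcommand{\sgmc}{\bar{\sigma}_2^{n,m}}
\newcommand{\pfail}{P_{\mathrm{fail}}}
\newcommand{\st}{\operatorname*{subject\;to}}
\newcommand{\maximize}{\operatorname*{maximize}}

\title{High-order Exact Inference by Counting Parity Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Ke and Honorio (2023), which bounds the probability that a convex tensor program fails to recover $n$ binary labels from noisy products along the hyperedges of an $m$-uniform hypergraph.
We give an elementary analysis that uses no Laplacian, no Cheeger-type inequality and no dual certificate.
For even $m\geq 4$, one identity shows that the relaxation is exact. A counting lemma and a union bound then give a recovery guarantee for every hypergraph and every noise level $p<1/2$.
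The theorem as printed is false when $p$ is very close to $1/2$, and we give an explicit counterexample.
Our guarantee implies the printed bound, with its original constants, whenever $(1-2p)^2$ is at least an explicit threshold of order $n^{-(m^2-1)/(2m-1)}\log n$.
For $m\geq6$, this threshold is optimal up to a factor depending only on $m$.
\end{abstract}

\section{Introduction}

In \emph{structured prediction}, many labels are inferred together from local evidence.
When each piece of evidence concerns $m$ entities, the problem is naturally posed on a hypergraph with hyperedge set $\Ecal$.
This paper concerns binary labels and parity evidence: every hyperedge $e$ carries a sign $X_e$, which is a noisy copy of the product of its labels.
Finding the most likely labeling is then the Markov random field inference problem
\begin{equation}
\maximize_{y\in\{-1,+1\}^n}\quad \sum_{e\in\Ecal}X_e\prod_{i\in e}y_i \,.
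\label{eq:mle}
\end{equation}

\subsection{Recovery through Convex Relaxation}

For graphs, \citet{globerson} studied approximate recovery in this model, and \citet{bello} obtained exact recovery from a semidefinite relaxation.
\citet{kh23} considered the orders $m=2,6,10,\dots$ and relaxed \eqref{eq:mle} to a program over the tensor cone of \citet{kh22}.
Their main result, Theorem 4.1,\footnote{Statement numbers for \citet{kh23} refer to the arXiv version.} bounds the failure probability of this program in terms of a hyperedge expansion constant.
Their argument, the only one we know of for that result, constructs a Laplacian tensor and a degree tensor, derives a Cheeger-type inequality, forms a dual certificate from the Karush--Kuhn--Tucker conditions, and bounds two random tensors.

Some conic relaxations need no certificate, because their constraints force every rank-one summand of a feasible point to come from a feasible point of the original problem.
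This is the mechanism behind the completely positive reformulations of \citet{burer} and \citet{pena}. It suggests our first question.

\begin{problem}[Direct Analysis]
Can the recovery guarantee be read off from the feasible set of the tensor program?
\end{problem}

\subsection{Recovery and Expansion}

On graphs, the combinatorial problem \eqref{eq:mle} has a short analysis.
A wrong labeling competes with the truth only if at least half of the edges in a cut are corrupted, and expansion makes all cuts large.
The resulting union bound appears in \citet[Theorem 4.3]{abbe} and \citet[Theorem 2]{lee}. These are the closest precedents of our proof, and our probabilistic step is theirs.
\citet{ahn} found the sharp threshold for parity observations on random hypergraphs.

The expansion constant of \citet{kh23} is defined on families of $(m/2)$-subsets of vertices, whereas a wrong labeling is described by a set of vertices. We need to connect the two.

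\begin{problem}[Role of Expansion]
How many observations separate a wrong labeling from the truth in a hypergraph of given expansion, and how much noise can they absorb?
\end{problem}

\noindent\textbf{Summary of results.}
\begin{itemize}
\item We prove a recovery guarantee for the tensor program (Theorem \ref{thm:main}). The whole proof consists of a counting lemma (Lemma \ref{lem:cut}), an identity showing that the relaxation is exact (Lemma \ref{lem:exact}), and a union bound. The only outside result it uses is Hoeffding's inequality.
\item We deduce the bound of Ke and Honorio, unchanged, for every hypergraph under the noise condition \eqref{eq:tau}. For fixed $m$ and $p<1/2$, this condition holds for all large $n$.
\item We show that a condition of this kind is unavoidable. The printed theorem has none, and it is false (Proposition \ref{prop:counter}), so we do not claim it in that form. For even $m\geq6$ and large $n$, it remains false if our threshold is divided by $256m^3$ (Proposition \ref{prop:sharp}).
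\end{itemize}

\section{Preliminaries}

This section fixes the notation and the model.
Throughout, $m=2k$ is a positive even integer, $n\geq m$, and $[n]=\{1,\dots,n\}$. Logarithms are natural, and asymptotic notation refers to $n\to\infty$ with $m$ fixed.

\subsection{Tensor Notation}

For $v\in\R^n$, the tensor $v^\om$ has entries $v_{i_1}\cdots v_{i_m}$. We call $y^\om$ a \emph{sign tensor} if $y\in\{-1,+1\}^n$.
The inner product $\inprod{A}{B}$ is the sum of the entrywise products.
The Carath\'eodory cone $\cone$ consists of the sums of at most $\binom{m+n-1}{m}$ tensors of the form $v^\om$.

Let $\sgmm$ be the set of tuples in $[n]^m$ in which each index has even multiplicity.
Let $\sgmc$ be the set of all other tuples that contain a repeated index.

\subsection{The Inference Task}

Let $\Gcal=([n],\Ecal)$ be a hypergraph whose hyperedges are $m$-element sets. Fix $p,q\in[0,1/2)$, and write
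\[
\theta:=1-2p \,.
\]

\begin{definition}[Noisy Parity Model]
A vector $y^\ast\in\{-1,+1\}^n$ is hidden.
For each $e\in\Ecal$ we observe $X_e=\xi_e\prod_{i\in e}y^\ast_i$, where the $\xi_e$ are independent signs with $\Prob{\xi_e=-1}=p$.
The tensor $X$ equals $X_e$ at each of the $m!$ orderings of each $e\in\Ecal$, and vanishes elsewhere.
We also observe a vector $z$, obtained by flipping each entry of $y^\ast$ independently with probability $q$.
The goal is to determine $y^\ast$.
\end{definition}

We use the inequality of \citet{hoeffding} in the following form. If $\xi_1,\dots,\xi_\ell$ are independent signs with common mean $\mu\geq0$, then
\begin{equation}
\Prob{\xi_1+\dots+\xi_\ell\leq0}\leq \econst^{-\mu^2\ell/2} \,.
\label{eq:hoeffding}
\end{equation}

\section{Hypergraph Structural Properties and Parity Cuts}

In this section we recall hyperedge expansion, and show that it controls the number of hyperedges on which two labelings disagree.

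\subsection{Hyperedge Expansion}

\begin{definition}[Hypervertices, Boundary and Expansion]
A \emph{hypervertex} is a $k$-element subset of $[n]$. Let $\Hcal$ be the set of hypervertices and $N:=\binom nk$. For $S\subset\Hcal$, let
\[
\partial S:=\{h_1\cup h_2\in\Ecal \mid h_1\in S,\ h_2\in\Hcal\setminus S,\ h_1\cap h_2=\emptyset\} \,.
\]
The \emph{hyperedge expansion} of $\Gcal$ is
\[
\phiG:=\min_{0<\abs S\leq N/2}\frac{\abs{\partial S}}{\abs S} \,.
\]
\label{def:expansion}
\end{definition}

\begin{remark}
These notions are due to \citet{kh23}. Their Definition 3.2 also admits non-edges into $\partial S$, but their proofs count only members of $\Ecal$, as we do.
If non-edges were counted, the empty hypergraph, for which $X=0$, would have the same expansion as the complete one.
The counterexample in Proposition \ref{prop:counter} is a complete hypergraph, so it applies under either reading.
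\end{remark}

\subsection{Parity Cut Inequality}

\begin{definition}[Parity Cut]
For $T\subset[n]$, let $\Ccal(T):=\{e\in\Ecal \mid \abs{e\cap T}\text{ is odd}\}$.
\end{definition}

Flipping the labels in $T$ changes the label product of exactly the hyperedges in $\Ccal(T)$.
To count them, we regard a hyperedge as an edge between its two halves. This is a standard device for parity constraints of even arity; see, e.g., \citet{aow}.

\begin{lemma}[Parity Cut Inequality]
If $1\leq\abs T\leq n/2$, then
\[
\abs{\Ccal(T)}\geq\frac{N\phiG}{2n}\,\abs T \,.
\]
\label{lem:cut}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $t=\abs T$ and $S=\{h\in\Hcal \mid \abs{h\cap T}\text{ is odd}\}$. Then $\partial S=\partial(\Hcal\setminus S)\subset\Ccal(T)$.
Applying Definition \ref{def:expansion} to the smaller of $S$ and $\Hcal\setminus S$, we see that it suffices to show that both have size at least $Nt/(2n)$.

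Draw a uniformly random sequence $i,j,u_1,\dots,u_{k-1}$ of distinct vertices.
Each of $h=\{i,u_1,\dots,u_{k-1}\}$ and $h'=\{j,u_1,\dots,u_{k-1}\}$ is uniform on $\Hcal$.
With probability $\frac{2t(n-t)}{n(n-1)}\geq\frac tn$, exactly one of $i,j$ lies in $T$. In that case one of $h,h'$ lies in $S$ and the other lies in $\Hcal\setminus S$.
A union bound gives $t/n\leq2\abs S/N$ and $t/n\leq2\abs{\Hcal\setminus S}/N$.
\end{proof}

\section{Exact Recovery of the Labels}

We now analyze the two-stage procedure of \citet{kh23}. Its first stage uses $X$ to find the pair $\pm y^\ast$, and its second stage uses $z$ to choose the sign.

\subsection{Stage One: Recovery up to Sign}

The objective in \eqref{eq:mle} equals $\inprod{X}{y^\om}/m!$. The convex program of Ke and Honorio is
\begin{align}
\maximize_Y\qquad &\inprod XY \nonumber\\
\st\qquad &Y\in\cone\,,\qquad Y_{\sgmm}=1\,,\qquad -1\leq Y_{\sgmc}\leq1\,,
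\label{eq:primal}
\end{align}
where the last two constraints are entrywise. Every sign tensor is feasible. For $m\geq4$, there is nothing else but their mixtures.

\begin{lemma}[Exactness of the Relaxation]
If $m\geq4$, every feasible point of \eqref{eq:primal} is a convex combination of sign tensors.
\label{lem:exact}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Write a feasible point as $Y=\sum_v v^\om$, where $v$ runs over a finite list of vectors. For any $i,j\in[n]$,
\[
\sum_v\left(v_i^2-v_j^2\right)\left(v_i^{m-2}-v_j^{m-2}\right)=1-1-1+1=0 \,,
\]
because each of the four monomials sums to an entry of $Y$ indexed by $\sgmm$.
Since $m-2$ is positive and even, each summand is nonnegative, and vanishes only if $\abs{v_i}=\abs{v_j}$.
Hence each $v$ is $\abs{v_1}$ times a sign vector, and $v^\om$ is $v_1^m$ times a sign tensor.
These weights are nonnegative, and $\sum_v v_1^m=Y_{1,\dots,1}=1$.
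\end{proof}

Let $\pfail$ be the probability that $Y^\ast:=(y^\ast)^\om$ is not the unique optimal solution of \eqref{eq:primal}.
Theorem 4.1 of \citet{kh23} asserts that $\pfail\leq\epsilon_1$ for $m=2,6,10,\dots$, where
\begin{equation}
\epsilon_1:=2n^m\exp\left(-\frac{\theta^2\phiG^{2m}}{8n^m\max(\abs\Ecal,n^{m-1})}\right)+\frac{16(1-p)\abs\Ecal}{\theta^2\phiG^{2m}} \,.
\label{eq:eps1}
\end{equation}
We read $\epsilon_1$ as $+\infty$ if $\phiG=0$. The noise condition under which we obtain this bound is
\begin{equation}
\theta^2\geq\tau:=\frac{4m^2\log n}{Nr}\,,\qquad\text{where}\quad r:=\left(\frac{2N}{n}\right)^{1/(2m-1)} .
\label{eq:tau}
\end{equation}
Our main theorem follows. Appendix \ref{app:main} derives it from the two lemmas above.

\begin{theorem}[Recovery from Hyperedge Observations]
Let $\Gcal$ be any $m$-uniform hypergraph, let $y^\ast$ be any labeling, and let $0\leq p<1/2$.
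\begin{enumerate}
\item[(a)] If $m\geq4$, then
\[
\pfail\leq\epsilon_0:=2n\exp\left(-\frac{\theta^2N\phiG}{4n}\right) .
\]
\item[(b)] If $m\geq4$ and \eqref{eq:tau} holds, then $\epsilon_0\leq\epsilon_1$, and so $\pfail\leq\epsilon_1$.
\item[(c)] If $m=2$, then $\epsilon_1>1$, and so $\pfail\leq\epsilon_1$ holds trivially.
\end{enumerate}
\label{thm:main}
\end{theorem}

\begin{remark}
Condition \eqref{eq:tau} does not involve $\Ecal$. Since $\tau=\Theta\big(n^{-(m^2-1)/(2m-1)}\log n\big)$, it excludes only a shrinking interval of noise levels next to $1/2$.
For $m=6$ and $n=100$, it allows every $p\leq0.47$. Part (a) applies inside the excluded interval as well.
\end{remark}

\begin{remark}
By Lemma \ref{lem:exact}, for $m\geq4$ the optimal value of \eqref{eq:primal} is $m!$ times that of \eqref{eq:mle}, so the two are equally hard to compute. Theorem \ref{thm:main} is a statistical guarantee and says nothing about running time.
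\end{remark}

\subsection{Stage Two: Recovery of the Sign}

The entries $Y^\ast_{1,\dots,1,i}=y_1^\ast y_i^\ast$ determine the pair $\pm y^\ast$. The second stage returns the member $y$ of this pair with the larger value of $z^\top y$.

\begin{corollary}[Exact Inference]
For $m\geq4$, the two stages return $y^\ast$ with probability at least $1-\epsilon_0-\econst^{-(1-2q)^2n/2}$.
\label{cor:two}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:two}]
If the first stage succeeds, the second can fail only when $z^\top y^\ast\leq0$. As in \citet{kh23}, apply \eqref{eq:hoeffding} to the signs $z_iy_i^\ast$, which have mean $1-2q$, and add the two failure probabilities.
\end{proof}

\section{Examples and Counterexamples}

This section applies Theorem \ref{thm:main} and shows that condition \eqref{eq:tau} cannot be dropped. None of it is needed for the proof of that theorem. The propositions are proved in Appendix \ref{app:examples}.

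\subsection{Expanders and Complete Hypergraphs}

\begin{corollary}[Recovery in Expanders]
Fix an even $m\geq4$ and $q<1/2$. If $\phiG\geq 8n\log n/(\theta^2N)$, then the two stages return $y^\ast$ with probability $1-O(n^{-1})$.
\label{cor:expander}
\end{corollary}

\begin{proof}
The hypothesis gives $\epsilon_0\leq2/n$. Now use Corollary \ref{cor:two}.
\end{proof}

\begin{proposition}[Expansion of Complete Hypergraphs]
If $\Ecal$ contains all $m$-element subsets of $[n]$ and $n\geq3k$, then $\phiG\geq\binom nm/(4N)$.
\label{prop:complete}
\end{proposition}

For fixed $p<1/2$, the expansion required in Corollary \ref{cor:expander} is of order $n^{1-k}\log n$, which tends to zero.
For $m\geq4$ the corollary therefore covers both applications in Section 5 of \citet{kh23}: complete hypergraphs, and expanders with $\phiG=\Omega\big(n(\log n)^{1/(2m)}\big)$.

\subsection{Necessity of the Noise Condition}

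\begin{proposition}[Counterexample to the Unconditional Bound]
Let $\Gcal$ be complete, with $m=6$, $n=100$ and $\theta=10^{-5}$. Then $\epsilon_1<10^{-17}$.
However, for every estimator of $Y^\ast$ from $X$, there is a labeling on which it fails with probability greater than $0.24$.
\label{prop:counter}
\end{proposition}

An estimator that outputs an optimal solution of \eqref{eq:primal} fails with probability at most $\pfail$. Thus $\pfail>\epsilon_1$ in this example, and likewise in the next.

\begin{proposition}[Optimality of the Threshold]
Fix an even $m\geq6$, let $n$ be sufficiently large, and let $\theta^2=\tau/(256m^3)$.
There is a hypergraph with $\epsilon_1\leq3n^{-m}$ on which every estimator of $Y^\ast$ from $X$ fails, for some labeling, with probability at least $n^{-2}/4$.
\label{prop:sharp}
\end{proposition}

\begin{remark}
The power $\phiG^{2m}$ in \eqref{eq:eps1} comes from the Cheeger-type inequality $\lambda_2(L)\geq\phiG^m$, which is Theorem 3.15 of \citet{kh23}. That inequality is also false.
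The quantity $\lambda_2(L)$ is the value of their Laplacian form at a unit vector, and each hyperedge contributes $O(1)$ to that value. Hence $\lambda_2(L)=O(n^m)$.
For complete hypergraphs, Proposition \ref{prop:complete} gives $\phiG^m=\Omega(n^{m^2/2})$, which is of larger order when $m\geq6$.
\end{remark}

\appendix

\section{Proof of the Recovery Theorem}
\label{app:main}

In both appendices, we denote the exponents in $\epsilon_0$ and $\epsilon_1$ by
\[
a:=\frac{\theta^2N\phiG}{4n}\,,\qquad
b:=\frac{\theta^2\phiG^{2m}}{8n^m\max(\abs\Ecal,n^{m-1})} \,.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By Lemma \ref{lem:exact}, $Y^\ast$ is the unique optimum if it scores strictly higher than every other sign tensor.
Since $y^\om=(-y)^\om$, every other sign tensor is $y^\om$ for some $y$ that differs from $y^\ast$ on a set $T$ with $1\leq\abs T\leq n/2$. For this $y$,
\[
\inprod{X}{Y^\ast-y^\om}=2\cdot m!\sum_{e\in\Ccal(T)}\xi_e \,.
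\]
By \eqref{eq:hoeffding} and Lemma \ref{lem:cut}, this is nonpositive with probability at most $\econst^{-\theta^2\abs{\Ccal(T)}/2}\leq\econst^{-a\abs T}$.
There are at most $n^t$ sets of size $t$. If $n\econst^{-a}\leq1/2$, we conclude that
\[
\pfail\leq\sum_{t\geq1}\left(n\econst^{-a}\right)^t\leq2n\econst^{-a}=\epsilon_0 \,.
\]
Otherwise $\epsilon_0>1$, and there is nothing to prove.

(b) Suppose first that $\phiG\leq nr$, that is, $\phiG^{2m-1}\leq2Nn^{2m-2}$. Then
\[
b\leq\frac{\theta^2\phiG\cdot2Nn^{2m-2}}{8n^{2m-1}}=a \,,
\]
so $\epsilon_0\leq2n^m\econst^{-b}\leq\epsilon_1$.

Suppose instead that $\phiG>nr$. Then \eqref{eq:tau} gives $a\geq\tau Nr/4=m^2\log n$.
Taking $S$ to be a single hypervertex in Definition \ref{def:expansion} shows that $\phiG\leq\abs\Ecal$ and $\phiG\leq n^k$. Keeping only the second term of \eqref{eq:eps1}, we get
\[
\epsilon_1\geq8\phiG^{1-2m}\geq8n^{k-m^2}\geq2n\econst^{-a}=\epsilon_0 \,.
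\]

(c) For $m=2$, the expansion is at most the minimum degree, so $\phiG\leq\min(n,2\abs\Ecal/n)$.
Hence $\phiG^4\leq2n^2\abs\Ecal$, which gives $b\leq1/4$ and $\epsilon_1\geq2n^2\econst^{-1/4}>1$.
\end{proof}

\section{Proofs of the Examples and Counterexamples}
\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:complete}]
We use the standard method of routing along random paths.
Let $0<\abs S\leq N/2$. Draw $h_1,h_2\in\Hcal$ independently and uniformly, and then draw $h_3$ uniformly among the hypervertices disjoint from both.
The joint law is invariant under permutations of $[n]$, so each of $h_1\cup h_3$ and $h_2\cup h_3$ is a uniform $m$-element set.
With probability at least $\abs S/(2N)$ we have $h_1\in S$ and $h_2\notin S$, and then one of these two sets lies in $\partial S$.
Therefore $\abs S/(2N)\leq2\abs{\partial S}/\binom nm$.
\end{proof}

Both counterexamples use Le Cam's two-point method \citep[Chapter 2]{tsybakov}. We include the short argument.

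\begin{lemma}[Two-point Bound]
Suppose that vertex $1$ lies in $d$ hyperedges. Then every estimator of $Y^\ast$ from $X$ fails, for some labeling, with probability at least $(1-\theta^2)^d/4$.
\label{lem:twopoint}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
Take two labelings that differ only at vertex $1$, and let $P$ and $Q$ be the corresponding laws of $X$.
Their sign tensors differ, so the two failure probabilities add up to at least $\sum_x\min(P(x),Q(x))$.
The laws are product measures that differ in $d$ coordinates, so $\sum_x\sqrt{P(x)Q(x)}=\big(2\sqrt{p(1-p)}\big)^d=(1-\theta^2)^{d/2}$.
By the Cauchy--Schwarz inequality,
\[
(1-\theta^2)^d\leq\sum_x\min(P(x),Q(x))\cdot\sum_x\max(P(x),Q(x))\leq2\sum_x\min(P(x),Q(x)) \,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Proposition \ref{prop:complete} gives $\phiG\geq\binom{100}{6}\big/\big(4\binom{100}{3}\big)=1843$.
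Since $1843^4>10^{13}$, we have $\theta^2\phiG^{12}>10^{29}$. Also $\abs\Ecal<n^5=10^{10}$. Hence $b>10^{29}/(8\cdot10^{22})>10^6$, and
\[
\epsilon_1<2\cdot10^{12}\,\econst^{-10^6}+16\cdot10^{-19}<10^{-17} \,.
\]
On the other hand, $d=\binom{99}{5}<10^8$. Lemma \ref{lem:twopoint} gives a failure probability of at least $(1-\theta^2d)/4>0.24$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $D:=64mNr$, so that $\theta^2D=\log n$.
Since $N=O(n^k)$, $1\leq r=O(n^{1/4})$ and $k\geq3$, we have $nD=o(n^{m-1})$.
Include each $m$-element set in $\Ecal$ independently with probability $\rho:=D/\big(2\binom{n-1}{m-1}\big)=o(1)$.

The degree $d$ of vertex $1$ has mean $D/2$, and $\abs\Ecal$ has mean $\rho\binom nm=32nNr=o(n^{m-1})$.
By Markov's inequality, both $d\leq D$ and $\abs\Ecal\leq n^{m-1}$ hold with probability at least $1/2-o(1)$.

For $0<\abs S\leq N/2$, the variable $\abs{\partial S}$ is binomial, and its mean is at least $8nr\abs S$ by Proposition \ref{prop:complete}.
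The Chernoff bound states that a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $\econst^{-\mu/8}$. Therefore
\[
\Prob{\phiG<4nr}\leq\sum_{s\geq1}N^s\econst^{-nrs}=o(1) \,.
\]

For large $n$ we may thus fix a hypergraph with $d\leq D$, $\abs\Ecal\leq n^{m-1}$ and $\phiG\geq4nr$. Using $r^{2m-1}=2N/n$, we find
\[
b\geq\frac{\theta^2(4nr)^{2m}}{8n^{2m-1}}=\frac{16^m\theta^2Nr}{4}=\frac{16^m\log n}{256m}\geq2m\log n \,.
\]
It follows that $\epsilon_1\leq2n^m\econst^{-b}+2/(n^mb)\leq3n^{-m}$.
Finally, $\theta^2\leq1/2$ for large $n$, so $(1-\theta^2)^d\geq\econst^{-2\theta^2D}=n^{-2}$. Lemma \ref{lem:twopoint} completes the proof.
\end{proof}

\end{document}
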